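\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{\Large Exact recovery in sparse Gaussian mixtures:\\ the sharp threshold and hard-thresholding $K$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fixed number $K$ of Gaussian clusters with identity covariance and asymptotically equal sizes, whose centers differ in $s$ of $p$ variables. Assuming $s=o(p)$, $n\log n=o(p)$ and $\log p=o(n)$, we determine the smallest separation at which all $n$ observations can be clustered correctly, including the constant. The global minimizer of hard-thresholding (HT) $K$-means attains this threshold with an explicit tuning parameter. This holds for every $K$ when $s=O(n\log n)$. For $K=2$ it holds at all sparsity levels outside the window $s\asymp\sqrt{np\log n}$, and inside that window a smooth penalty attains the threshold. In the sparse range the tuning parameter does not depend on $s$. For two clusters and a range of polynomial growth rates, tuning parameters large enough to exclude the noise variables provably miss the threshold.
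\end{abstract}

\section{Introduction}

Clustering divides observations $x_1,\ldots,x_n\in\R^p$ into $K$ groups without the help of labels. The $K$-means method does so by minimizing the within-cluster sum of squares. When most variables carry no information about the groups, they add noise to every distance, and it is natural to select variables while clustering. \cite{WT} do this with variable weights and \cite{SWF} with a group-lasso penalty on the centers. \cite{RZ} compared four penalties on the $K\times p$ matrix of centers $\mu$ and recommended \emph{HT $K$-means}, which minimizes
\begin{equation}\label{eq:ht}
\frac1n\sum_{k=1}^K\sum_{i\in C_k}\|x_i-\mu_{k,\cdot}\|^2+\lambda\sum_{j=1}^p\I\{\mu_{\cdot,j}\neq0\}
\end{equation}
over $\mu$ and the clusters $C_1,\ldots,C_K$. They proved consistency for fixed $p$, conjectured similar results for diverging $p$, and studied the choice of $\lambda$ by simulation. Two questions remain. How well does the method cluster in high dimensions, compared with the best possible method? And which $\lambda$ achieves this? We study both for exact recovery of a Gaussian mixture.

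Without sparsity the benchmark is known. \cite{Nd} for $K=2$ and \cite{CY} for general $K$ showed that exact recovery of balanced clusters becomes possible when the squared distance between the centers crosses
\begin{equation}\label{eq:dense}
4\Big(1+\sqrt{1+\tfrac{Kp}{n\log n}}\Big)\log n .
\end{equation}
With sparsity, the results that we know are less precise. \cite{ASW} bound the minimax clustering risk, and \cite{VA} treat detection and variable selection. \cite{JKW} find the statistical limit of two-cluster recovery up to factors $p^{o(1)}$ when the signals have equal strength. \cite{LWB} give a polynomial-time method for the case where sparse principal components estimate the centers accurately. For general $K$, \cite{EGV} give a sufficient separation up to logarithmic factors, assuming that the signal is well spread over the informative variables. Latent recovery under sparsity is also the subject of a recent preprint \citep{LR}, whose results we have not been able to compare with ours.

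We find the counterpart of \eqref{eq:dense} for sparse centers, for every fixed $K$ and with no assumption on how the signal is spread. The model and growth conditions are those of the abstract. When the number $s$ of informative variables is $O(n\log n)$, the threshold is
\begin{equation}\label{eq:simple}
8\log n+\frac{4Ks}{n}\log\frac{p}{n\log n},
\end{equation}
and the global minimizer of \eqref{eq:ht} attains it with a tuning parameter $\lambda\sim\frac2n\log\frac{p}{n\log n}$. For larger $s$ the threshold takes a different form. For $K=2$ we show that regularized $K$-means attains it there as well.

The second term of the threshold comes from supervised classification with rare and weak features \citep{DJ,IPT}, where the benefit of selecting too many variables was also observed. Our results show that this supervised limit is reached without labels and uniformly over sparse centers. The lower bound starts from a reduction to classification, as in \cite{Nd}. The analysis of $K$-means uses the forward--backward martingale decomposition of \cite{LZ}, which copes with the discontinuity of hard thresholding without losing a constant.

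Section \ref{sec:meth} describes the model and the estimators. Section \ref{sec:main} states the threshold and the optimality of HT $K$-means. Section \ref{sec:lambda} discusses $\lambda$ and Section \ref{sec:pen} other penalties. All proofs are in the Supplementary material below.

\section{Methodology}\label{sec:meth}
\subsection{The sparse mixture model}

We observe $x_i=\mu_{z_i,\cdot}+\xi_i$ for $i=1,\ldots,n$, where the $\xi_i$ are independent $\mathcal N(0,I_p)$ vectors. The centers $\mu$ and the labels $z\in\{1,\ldots,K\}^n$ are unknown. Cluster $k$ has size $n_k$. Let $\Theta(s,\Delta)$ be the set of pairs $(z,\mu)$ such that
\begin{enumerate}[{a)}]
\item $|n_k-n/K|\le n^{2/3}$ for all $k$;
\item at most $s$ columns of $\mu$ are non-constant;
\item $\|\mu_{k,\cdot}-\mu_{l,\cdot}\|\ge\Delta$ for all $k\ne l$.
\end{enumerate}
Throughout, $K\ge2$ is fixed, $n\to\infty$, and $p$ and $s\geq 1$ depend on $n$ with
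\begin{equation}\label{eq:A}
\frac sp\to0,\qquad \frac{p}{n\log n}\to\infty,\qquad\frac{\log p}{n}\to0 .
\end{equation}
The last condition is needed only for the impossibility result.

\subsection{Regularized $K$-means clustering}

We center the variables before clustering. We do not rescale them, since their within-cluster variance is already one. Write $X_j\in\R^n$ for the $j$-th variable. For a partition $y$, let $H_y\subset\R^n$ be the space of centered vectors that are constant on its clusters, and let $P_y$ be the orthogonal projection onto $H_y$. Then $B_j(y)=\|P_yX_j\|^2$ is the between-cluster sum of squares of variable $j$.

Replace the penalty in \eqref{eq:ht} by $\frac1n\sum_j\pen(r_j)$, where $r_j^2=\sum_k|C_k|\mu_{k,j}^2$. After minimizing over the centers, the problem is to maximize
\begin{equation}\label{eq:F}
F(y)=\sum_{j=1}^p g\Big(\sqrt{B_j(y)}\Big),\qquad 2g(b)=\sup_{r\ge0}\{2|b|r-r^2-\pen(r)\}.
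\end{equation}
HT $K$-means corresponds to $g(b)=\frac12(b^2-n\lambda)_+$. Any even convex $g$ with $g(0)=0$ and $|g'(b)|\le|b|$ arises from the nonnegative penalty $\pen(r)=2g^*(r)-r^2$, where $g^*$ is the convex conjugate.

We say that the method \emph{recovers the clusters exactly} if the true partition is the unique maximizer of $F$ among partitions into at most $K$ clusters, with probability tending to one uniformly over $\Theta(s,\Delta)$.

\section{Exact recovery}\label{sec:main}

Put
\[
T=\frac4K\,n\log n,\qquad \Lambda=\log\frac pT,\qquad \sigma=\max\Big\{0,\log\frac sT\Big\}.
\]
Define $x_*>0$ by
\[
\begin{cases}
x_*=\big(\sqrt{2\Lambda}-\sqrt{2\sigma}\big)^2&\text{if } s\le T^{3/4}p^{1/4},\\[2pt]
x_*\sinh x_*=Tp/s^2&\text{if } s>T^{3/4}p^{1/4},
\end{cases}
\]
and let
\[
\Delta_*^2=8\log n+\frac{2Ks}{n}\,x_* .
\]
The first theorem shows that $\Delta_*$ is the limit for all clustering methods.

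\begin{theorem}\label{th:threshold}
Assume \eqref{eq:A} and fix $\eps\in(0,1)$. Let
\[
\mathcal S_n(\Delta)=\sup_{\hat z}\ \inf_{\Theta(s,\Delta)}\Pr(\hat z\text{ and }z\text{ define the same partition}),
\]
where the supremum is over all estimators.
\begin{enumerate}
\item If $\Delta^2\le(1-\eps)\Delta_*^2$, then $\mathcal S_n(\Delta)\to0$.
\item If $\Delta^2\ge(1+\eps)\Delta_*^2$, then $\mathcal S_n(\Delta)\to1$.
\end{enumerate}
\end{theorem}

The term $8\log n$ is required even when the centers are known. The second term is the separation that can be hidden in variables too weak to be useful. For $s=O(n\log n)$, $\Delta_*^2$ is asymptotic to \eqref{eq:simple}. For $s\gg\sqrt{np\log n}$ it is asymptotic to \eqref{eq:dense}, so sparsity then brings no gain.

We now turn to HT $K$-means. Let $\delta_n=\Lambda^{-1/2}+(\log n)^{-1/2}$, which tends to zero, and set
\begin{equation}\label{eq:lambda}
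\lambda_n=\frac{1+\delta_n}{n}\,\min\big\{2\Lambda,\ 4(\Lambda-2\sigma)_+\big\}.
\end{equation}

\begin{theorem}\label{th:ht}
Assume \eqref{eq:A} and $\Delta^2\ge(1+\eps)\Delta_*^2$ for a fixed $\eps>0$. HT $K$-means with $\lambda=\lambda_n$ recovers the clusters exactly in each of the following cases:
\begin{enumerate}
\item $K$ is arbitrary and $\sigma=o(\Lambda)$, which includes all $s=O(n\log n)$;
\item $K=2$, and $s^2/(np\log n)$ tends to $0$ or to $\infty$.
\end{enumerate}
\end{theorem}

\section{Selection of $\lambda$}\label{sec:lambda}

For $s\le T^{3/4}p^{1/4}$, Equation \eqref{eq:lambda} reads $n\lambda_n=2(1+\delta_n)\log(p/T)$. This value depends only on $n$, $p$ and $K$, so no knowledge of the sparsity is needed in this range.

It is not the value that variable selection would suggest. To exclude all noise variables at the true partition, $n\lambda$ has to be about $2\log p$. If $p$ is a power of $n$, the choice above instead keeps $n^{1-o(1)}$ noise variables on average. The next result shows that excluding them has a price.

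\begin{proposition}\label{prop:sel}
Let $K=2$, $p=\lfloor n^\alpha\rfloor$ and $s=\lfloor n^\varsigma\rfloor$ with $1<\varsigma<(3+\alpha)/4$, and let $2\log p\le n\lambda\le n/2$. Suppose that the centers differ by the same amount in each of $s$ variables and agree in the others, and that their distance $\Delta$ satisfies
\[
\Delta^2\le(1-\eps)\frac{8s\log n}{n}\big(\sqrt\alpha-\sqrt{\varsigma-1}\big)^2
\]
for a fixed $\eps>0$. Then, with probability tending to one, the true partition does not minimize the HT $K$-means objective.
\end{proposition}

In this setting $\Delta_*^2\sim\frac{8s\log n}{n}(\sqrt{\alpha-1}-\sqrt{\varsigma-1})^2$, which is smaller by a constant factor. This agrees qualitatively with the simulations of \cite{RZ}, where the AIC selected too many variables and still clustered well.

\section{Other penalty types}\label{sec:pen}

For two clusters, Theorem \ref{th:ht} leaves out the window $s\asymp\sqrt{np\log n}$. There a smooth penalty attains the threshold.

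\begin{theorem}\label{th:smooth}
Assume \eqref{eq:A}, $K=2$ and $x_*\to x_0\in(0,\infty)$. For every $\eps>0$ there is an $M$ such that the method \eqref{eq:F} with
\begin{equation}\label{eq:smooth}
g'(b)=\frac1M\int_0^b\min\big\{\sqrt{x_0}\cosh(u\sqrt{x_0}),\,M\big\}\,du
\end{equation}
recovers the clusters exactly whenever $\Delta^2\ge(1+\eps)\Delta_*^2$.
\end{theorem}

\begin{remark}[Scope]
For $K\ge3$ and larger $s$ than in Theorem \ref{th:ht}, we attain $\Delta_*$ by pairwise comparisons of partitions, and we do not claim that HT $K$-means attains it. Unknown variances, standardization by the total variance and unbalanced clusters are not covered.
\end{remark}

\begin{remark}[Computation]
The results concern global minimizers and say nothing about Lloyd's algorithm. \cite{LWB} and \cite{EGV} give evidence that polynomial-time methods need a larger separation in part of the sparse range.
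\end{remark}

\appendix
\section*{Supplementary material}

\section{Preliminaries}

We may assume $\eps<1$. Inequalities are asserted for large $n$, uniformly over the parameters. A probability is \emph{negligible} if it is at most $e^{-na_n}$, where $a_n\to\infty$ does not depend on the parameters or partitions involved. There are at most $K^n$ partitions, so negligible probabilities can be summed over all of them. Put
\[
q=(\log n)^{-2/3},\qquad t^2=n\lambda_n,\qquad R_*=T+sx_*=\frac{n\Delta_*^2}{2K}.
\]
Note that $e^{-cqT}$ is negligible for every fixed $c>0$.

By passing to subsequences, it suffices to treat four regimes:
\begin{itemize}
\item[(R1)] $\sigma/\Lambda\to0$. Here $t^2\sim x_*\sim2\Lambda$.
\item[(R2)] $\sigma\le\Lambda/4$ and $\sigma/\Lambda$ has a positive limit. Here $t^2\sim2\Lambda$.
\item[(R3)] $\sigma>\Lambda/4$ and $x_*\to\infty$. Here $x_*\sim\Lambda-2\sigma$ and $t^2\sim4x_*$.
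\item[(R4)] $\sigma>\Lambda/4$ and $x_*\to x_0\in[0,\infty)$. If $x_0=0$, then $t=0$ eventually.
\end{itemize}

We next describe how far a partition $y$ with $K$ nonempty cells $C_c$ is from $z$. Let $\dist(y,z)$ be the least number of observations that must be moved to turn $y$ into $z$. At most $(Kn)^d$ partitions have $\dist(y,z)=d$. Let $n_{ck}$ be the number of points of $C_c$ with true label $k$, and put
\[
\omega_{kl}=\sum_c\frac{n_{ck}n_{cl}}{|C_c|},\qquad\omega=\sum_{k<l}\omega_{kl}.
\]
If $m\in H_z$ takes the value $m_k$ on cluster $k$, the pairwise formula for a variance gives
\begin{equation}\label{eq:resid}
\|(I-P_y)m\|^2=\sum_{k<l}\omega_{kl}(m_k-m_l)^2 .
\end{equation}

\begin{lemma}\label{lem:count}
Let $z$ satisfy condition a). For every $\delta>0$ there is a $\rho>0$ such that $\omega\le\rho n$ implies $\dist(y,z)\le(1+\delta)\omega$.
\end{lemma}
\begin{proof}
Let $k(c)$ be the most frequent true label in $C_c$, and let $d_c$ count the other points of $C_c$. Then
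\[
\omega\ge\sum_cd_c\,\frac{n_{c,k(c)}}{|C_c|}\ge\frac1K\sum_cd_c ,
\]
so $\sum_cd_c\le K\rho n$. For small $\rho$, every true label is therefore the most frequent one in some cell. Hence $c\mapsto k(c)$ is a bijection, $\dist(y,z)\le\sum_cd_c$, and $n_{c,k(c)}\ge n_{k(c)}-K\rho n$. It follows that $n_{c,k(c)}/|C_c|\ge1/(1+\delta)$ for small $\rho$, and the first inequality gives the claim.
\end{proof}

The next lemma collects two facts about hard thresholding. Let $S\subset\{1,\ldots,p\}$ with $|S|\le s$, let $Z_1,\ldots,Z_p$ be independent standard Gaussian vectors of a common dimension $d\le2K$, and put
\begin{equation}\label{eq:N}
N=\sum_{j\in S}\|Z_j\|^2+\sum_{j\notin S}\|Z_j\|^2\,\I\{\|Z_j\|>t\},\qquad R=T+st^2 .
\end{equation}
In regime (R1) we have $R\sim R_*$. For a diagonal matrix $\Gamma\ge0$, write $\|v\|_\Gamma^2=\ip v{\Gamma v}$, and let $\|\Gamma\|$ be its largest entry.

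\begin{lemma}\label{lem:noise}
In regime (R1), $\log\E e^{CqN}=o(qR)$ for every fixed $C>0$. Moreover, if $\theta_j\in\R^d$ vanishes for $j\notin S$ and $0<\delta<1$, then
\begin{equation}\label{eq:star}
\sum_{j:\|\theta_j+Z_j\|>t}\big(\|\theta_j\|_\Gamma^2-\|Z_j\|_\Gamma^2\big)\ \ge\sum_{j:\|\theta_j\|\ge(1+\delta)t}\|\theta_j\|_\Gamma^2-\frac5{\delta^2}\|\Gamma\|N .
\end{equation}
\end{lemma}
\begin{proof}
The indices in $S$ contribute $O(qs)=o(qR)$ to $\log\E e^{CqN}$. By $e^u-1\le ue^u$, the others contribute $O(qp\,t^de^{-(1-2Cq)t^2/2})$. Since $q=o(\delta_n)$, this is $O(qT\Lambda^Ke^{-\delta_n\Lambda/2})=o(qT)$.

For \eqref{eq:star}, the terms $\|Z_j\|_\Gamma^2$ on the left add up to at most $\|\Gamma\|N$. If $\|\theta_j\|\ge(1+\delta)t$ but $\|\theta_j+Z_j\|\le t$, then $j\in S$ and $\|\theta_j\|\le2\|Z_j\|/\delta$. These indices cost at most another $4\delta^{-2}\|\Gamma\|N$.
\end{proof}

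In particular, $\Pr(N>cR)$ is negligible for every fixed $c>0$.

\section{A bound for a single contrast}

Let $\eta(b)=b\,\I\{|b|>t\}$, except in (R4) with $x_0>0$, where $\eta$ is the function \eqref{eq:smooth} with $M$ large. We apply $\eta$ coordinatewise. For $\theta\in\R^p$, $Z\sim\mathcal N(0,I_p)$ and $\gamma>0$, put
\[
W(\theta)=\gamma\ip\theta{\eta(\theta+Z)}-\gamma^2\|\eta(\theta+Z)\|^2 .
\]

\begin{lemma}\label{lem:sup}
In each regime there are a fixed $\eps'>0$ and a sequence $\gamma=\gamma_n>0$ such that
\begin{equation}\label{eq:sup}
\log\E e^{-qW(\theta)}\le-q(1+\eps')T/4
\end{equation}
for every $\theta$ with at most $s$ nonzero entries and $\|\theta\|^2\ge(1+\eps/2)R_*$.
\end{lemma}

\begin{proof}
Let $S$ be a set of exactly $s$ indices containing the support of $\theta$.

\emph{Regime (R1).} Take $\gamma=1/2$. Then $4W$ is the left side of \eqref{eq:star} with $d=1$ and $\Gamma=1$. For small $\delta$,
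\[
4W\ge\|\theta\|^2-(1+\delta)^2st^2-5\delta^{-2}N\ge T+\eps R/3-5\delta^{-2}N .
\]
Lemma \ref{lem:noise} gives \eqref{eq:sup} with $\eps'=\eps/4$.

\emph{Regimes (R2) and (R3).} Here $t\to\infty$ and $(\frac12-o(1))t\le\sqrt{x_*}\le t$. Define $\beta>0$ by $(1+\beta)^2=1+\eps/4$, and put $b=(1+\beta)\sqrt{x_*}$ and $h=(t-b)_+$. Then $h\le t/2$. Let
\[
\pi=\Pr(h<Z_1<3t/4)=e^{-h^2/2-O(\log t)},\qquad a=\frac{\eps s\pi}{700},\qquad\gamma=\frac Ta .
\]
We claim that, for any $v=pe^{-(1-o(1))t^2/2}$,
\begin{equation}\label{eq:av}
a/T\to\infty,\qquad a^2/(Tv)\to\infty .
\end{equation}
We have $\log(a/T)=\sigma-h^2/2-o(t^2)$. In (R2), $h=(\sqrt{2\sigma}-\beta\sqrt{x_*}+o(t))_+$ and $\sigma\asymp t^2$. Thus $\log(a/T)$ is at least a positive multiple of $t^2$, while $v=Te^{o(t^2)}$. In (R3), $h=(1-\beta+o(1))\sqrt{x_*}$ and $\sigma\ge(\Lambda-2\sigma)/2\sim x_*/2$, which gives the first limit. The second follows from
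\[
\log\frac{a^2}{Tv}=2\sigma-\Lambda-h^2+\frac{t^2}2+o(t^2)=\big(1-(1-\beta)^2+o(1)\big)x_* .
\]

In particular $\gamma\le1/8$ and $c:=q\gamma\to0$. Write $qW=c\sum_jw_j$, where
\[
w_j=(\theta_jY_j-\gamma Y_j^2)\,\I\{|Y_j|>t\},\qquad Y_j=\theta_j+Z_j .
\]
Fix $j\in S$, drop the index, and assume $\theta\ge0$ by symmetry. Since $\theta Y-\gamma Y^2=(1-\gamma)Y^2-ZY$, we always have $w\ge-Z^2/3$. If $|Z|<3t/4$ and $|Y|>t$, then $Y>t$ and $\theta\ge Y/4$, so $w\ge\theta Y/2$. Hence $w\ge0$ when $|Z|<3t/4$, and $w\ge1$ when $\theta\ge b$ and $h<Z<3t/4$. Therefore
\[
\log\E e^{-cw}\le-\tfrac12c\pi\,\I\{\theta\ge b\}+ce^{-t^2/4}.
\]
If $\theta\ge4t$, separating the cases $|Z|\le\theta/2$ and $|Z|>\theta/2$ gives $w\ge\theta^2/3-2Z^2$, so $\log\E e^{-cw}\le-c\theta^2/4$. Combining the two bounds,
\[
\log\E e^{-cw_j}\le-\frac{c\pi\theta_j^2}{32t^2}\,\I\{|\theta_j|\ge b\}+ce^{-t^2/4}\qquad(j\in S).
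\]
The entries with $|\theta_j|\ge b$ have squares adding up to at least $\eps sx_*/4\ge\eps st^2/20$, and $e^{-t^2/4}=o(\pi)$. So the sum over $S$ is at most $-ca$. Each $j\notin S$ contributes at most $c\gamma e^{-(1-o(1))t^2/2}$. By \eqref{eq:av},
\[
\log\E e^{-qW}\le-q\gamma a+q\gamma^2v=-(1-o(1))qT .
\]

\emph{Regime (R4).} Now $\eta$ is odd, does not depend on $n$, and satisfies $c_0\le\eta'\le1$ for some $c_0>0$. Put $v_0=\E\eta(Z_1)^2$ and $\psi(u)=u\,\E\eta(u+Z_1)\ge c_0u^2$. We first show that
\begin{equation}\label{eq:psi}
\sum_j\psi(\theta_j)\ge(1+\eps/4)\sqrt{Tpv_0}.
\end{equation}
If $x_0=0$, then $\psi(u)=u^2$, $v_0=1$ and $sx_*\sim\sqrt{Tp}$, so this is clear.

Let $x_0>0$. Inequality \eqref{eq:psi} is unchanged when $\eta$ is multiplied by $M$. Let $\psi_M$ and $v_M$ belong to the multiplied function. As $M\to\infty$ they increase to the values for $\sinh(b\sqrt{x_0})$, namely
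\[
\psi_\infty(u)=e^{x_0/2}u\sinh(u\sqrt{x_0}),\qquad v_\infty=e^{x_0}\sinh x_0 .
\]
The function $\psi_\infty$ is convex in $u^2$ and vanishes at zero. Its tangent at $u^2=x_0$ is therefore $A+A'(u^2-x_0)$, with $A=\psi_\infty(\sqrt{x_0})$ and $A'\ge A/x_0$. The convergence $\psi_M\uparrow\psi_\infty$ is locally uniform, and $\psi_M(u)/u^2\to M$ as $|u|\to\infty$. So for any $\delta>0$ and large $M$ we have $\psi_M(u)\ge A+A'(u^2-x_0)-\delta$ for all $u$. Summing over $S$ with $\delta$ small gives $\sum_j\psi_M(\theta_j)\ge(1+\eps/3)sA$. Finally $s^2A^2/(pv_\infty)=s^2x_0\sinh(x_0)/p\sim T$. This proves \eqref{eq:psi}.

Take $\gamma=\frac12\sqrt{T/(pv_0)}\to0$ and $c=q\gamma$. For $j\in S$ we use the Cauchy--Schwarz inequality, Gaussian concentration for the Lipschitz function $\eta$, and $\eta(Y_j)^2\le2\theta_j^2+2Z_j^2$. They give
\[
\log\E e^{-c\theta_j\eta(Y_j)+c\gamma\eta(Y_j)^2}\le-c\psi(\theta_j)+(c^2+2c\gamma)\theta_j^2+3c\gamma .
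\]
Each $j\notin S$ contributes $(1+o(1))c\gamma v_0$. Since $s=o(p)$,
\[
\log\E e^{-qW}\le-q\Big[(1-o(1))\gamma\sum_j\psi(\theta_j)-(1+o(1))\gamma^2pv_0\Big]\le-q(1+\eps/4)\frac T4.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{th:ht} and \ref{th:smooth}}

Refining a partition does not decrease $F$, and a partition with fewer than $K$ cells has a $K$-cell refinement other than $z$. So we only consider $y\ne z$ with $K$ nonempty cells. By Lemma \ref{lem:count} and a union bound, it suffices to find a fixed $\eps''>0$ such that, for all small fixed $\rho$,
\begin{equation}\label{eq:goal}
\Pr\big(F(y)\ge F(z)\big)\le n^{-(1+\eps'')\omega}\,\I\{\omega\le\rho n\}+\text{negligible}.
\end{equation}

\subsection{Comparing two partitions}

Choose principal vectors for $H_z$ and $H_y$. These are orthonormal bases $(u_a)$ and $(u_a')$ with $\ip{u_a}{u_b'}=\cos\varphi_a\,\I\{a=b\}$ and $\varphi_a\in[0,\pi/2]$. Let $m_j\in H_z$ be the centered mean of $X_j$, and let $\vt_j\in\R^{K-1}$ be its coordinates in the basis $(u_a)$.

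Suppose that all $\cos\varphi_a>0$, and put $\Gamma=\mathrm{diag}(-\log\cos\varphi_a)$. Let $Z_j(\tau)$, $0\le\tau\le1$, be independent stationary Ornstein--Uhlenbeck processes with standard Gaussian marginals, drift $-\Gamma Z_j$ and diffusion coefficient $\sqrt{2\Gamma}$. Put
\[
\theta_j(\tau)=e^{-\tau\Gamma}\vt_j,\qquad Y_j(\tau)=\theta_j(\tau)+Z_j(\tau).
\]
Comparing means and covariances shows that the coordinates of $(P_zX_j,P_yX_j)$ have the joint law of $(Y_j(0),Y_j(1))$. Let $\eta$ be the gradient of $v\mapsto g(\|v\|)$, and define
\[
G(\tau)=\sum_j\Big[\gamma\ip{\eta(Y_j(\tau))}{\Gamma\theta_j(\tau)}-\gamma^2\|\eta(Y_j(\tau))\|_\Gamma^2\Big].
\]

\begin{lemma}\label{lem:LZ}
For the functions $g$ of Theorems \ref{th:ht} and \ref{th:smooth}, and all $\gamma>0$ and $\kappa\in\R$,
\[
\Pr\big(F(y)\ge F(z)\big)\le e^{-\kappa}+\Pr\Big(\int_0^1G(\tau)\,d\tau<\kappa\Big).
\]
\end{lemma}
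\begin{proof}
Let $D=\sum_j[g(\|Y_j(1)\|)-g(\|Y_j(0)\|)]$. It suffices to prove
\begin{equation}\label{eq:LZ}
\E\exp\Big(\gamma D+\int_0^1G\,d\tau\Big)\le1 .
\end{equation}
First let $v\mapsto g(\|v\|)$ be smooth. Put
\[
A=\sum_j\int_0^1\ip{\eta(Y_j)}{\Gamma\theta_j}\,d\tau,\qquad V=\sum_j\int_0^1\|\eta(Y_j)\|_\Gamma^2\,d\tau,
\]
\[
L=\sum_j\int_0^1\Big[\mathrm{tr}\big(\Gamma\nabla\eta(Y_j)\big)-\ip{\eta(Y_j)}{\Gamma Z_j}\Big]d\tau .
\]
It\^o's formula gives $D=-A+L+M_1$, where $M_1$ is the terminal value of a continuous local martingale with quadratic variation $2V$. The reversed processes $Z_j(1-\tau)$ have the same law as the $Z_j(\tau)$. It\^o's formula in reversed time thus gives $-D=A+L+M_2$, with $M_2$ of the same type for the reversed filtration. Subtracting removes $L$ and yields
\[
\gamma D+\gamma A-\gamma^2V=\tfrac12(\gamma M_1-\gamma^2V)+\tfrac12(-\gamma M_2-\gamma^2V).
\]
The exponential of each bracket has mean at most one, so \eqref{eq:LZ} follows from the Cauchy--Schwarz inequality.

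In general, mollify. The mollified gradients are bounded by $\|v\|+1$ and converge to $\eta$ outside a null set. Almost surely the paths are bounded and avoid this set for almost every $\tau$. So the exponent in \eqref{eq:LZ} converges almost surely, and Fatou's lemma applies.
\end{proof}

\subsection{Any $K$ in regime (R1)}

Let $S$ be the set of non-constant columns of $\mu$, and put
\[
\vt_j^{kl}=\frac{\mu_{k,j}-\mu_{l,j}}{\sqrt{1/n_k+1/n_l}},\qquad r_j=\|(I-P_y)m_j\| .
\]
Since $\vt_j^{kl}$ is the inner product of $m_j$ with a unit vector, $|\vt_j^{kl}|\le\|m_j\|=\|\vt_j\|$. The separation assumption and \eqref{eq:resid} give
\begin{equation}\label{eq:energy}
\sum_j(\vt_j^{kl})^2\ge(1+\eps-o(1))R,\qquad r_j^2=\sum_{k<l}\omega_{kl}\Big(\frac1{n_k}+\frac1{n_l}\Big)(\vt_j^{kl})^2 .
\end{equation}
Fix $\delta$ small in terms of $\eps$, and then $\rho$ small in terms of $\delta$.

\emph{Partitions with $\omega\le\rho n$.} Applying \eqref{eq:resid} to $u_a$ gives $\sin^2\varphi_a\le3K\omega/n$. Hence
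\[
\tfrac12\sin^2\varphi_a\le\Gamma_{aa}\le3K\omega/n,\qquad e^{\|\Gamma\|}\le1+\delta .
\]
Let $J=\{j:\|\vt_j\|\ge(1+\delta)^2t\}$. For $j\in J$ we have $\|\theta_j(\tau)\|\ge(1+\delta)t$. For every pair $k<l$,
\[
\sum_{j\in J}(\vt_j^{kl})^2\ge(1+\eps-o(1))R-(1+\delta)^4st^2\ge T+3\eps R/4 .
\]
Since $r_j^2=\sum_a\sin^2\varphi_a\,\vt_{j,a}^2$, it follows from \eqref{eq:energy} that
\[
\sum_{j\in J}\|\theta_j(\tau)\|_\Gamma^2\ge\frac1{2(1+\delta)^2}\sum_{j\in J}r_j^2\ge\frac{K\omega}n\Big(T+\frac{\eps R}2\Big).
\]
Take $\gamma=1/2$, so that $4G(\tau)$ is the left side of \eqref{eq:star}. With $N(\tau)$ defined by \eqref{eq:N} from the $Z_j(\tau)$,
\[
4G(\tau)\ge\frac{K\omega}n\Big(T+\frac{\eps R}2-\frac{15}{\delta^2}N(\tau)\Big).
\]
By Jensen's inequality, $\int_0^1N(\tau)\,d\tau$ satisfies the moment bound of Lemma \ref{lem:noise}. Except with negligible probability we therefore have
\[
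\int_0^1G\,d\tau\ge\frac{K\omega}{4n}(1+\eps/4)T=(1+\eps/4)\,\omega\log n .
\]
Lemma \ref{lem:LZ} now gives \eqref{eq:goal}.

\emph{Partitions with $\omega>\rho n$.} Let $\zeta_j$ be the squared norm of the projection of the $j$-th noise column onto $H_z+H_y$, and define $N$ by \eqref{eq:N} from these projections. For $j\notin S$ we have $(B_j(y)-t^2)_+\le\zeta_j\I\{\zeta_j>t^2\}$. For $j\in S$, expanding the squares gives
\[
B_j(y)-B_j(z)\le-r_j^2+2r_j\sqrt{\zeta_j}+\zeta_j\le-r_j^2/2+3\zeta_j
\]
and $B_j(z)\ge(1-\delta)\|m_j\|^2-\zeta_j/\delta$. Consequently
\[
2\big(F(y)-F(z)\big)\le(3+1/\delta)N-\sum_{j\in S}\min\Big\{\frac{r_j^2}2,\big((1-\delta)\|m_j\|^2-t^2\big)_+\Big\}.
\]
Some pair has $\omega_{kl}\ge\rho n/K^2$. For that pair, $r_j^2/2\ge c(\vt_j^{kl})^2$ with $c=2\rho/K^2\le1$. The last sum is thus at least
\[
c\sum_{j\in S}\big((1-\delta)(\vt_j^{kl})^2-t^2\big)\ge c\eps R/2 .
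\]
By Lemma \ref{lem:noise}, $\Pr(F(y)\ge F(z))$ is negligible. This proves part 1 of Theorem \ref{th:ht}.

\subsection{Two clusters in all regimes}

Now $T=2n\log n$ and there is a single angle $\varphi$. By \eqref{eq:resid}, $\sin^2\varphi=\omega(1/n_1+1/n_2)\ge4\omega/n$. The vector $\vt=(\vt_j)\in\R^p$ has $\|\vt\|^2\ge(1+\eps-o(1))R_*$. Put $c_\rho=\sqrt{1-4\rho}$, with $\rho$ so small that $c_\rho^2\|\vt\|^2\ge(1+\eps/2)R_*$.

Suppose that $\cos\varphi\ge c_\rho$, so that $\omega\le\rho n$. Then $G(\tau)/\Gamma$ has the law of $W(e^{-\tau\Gamma}\vt)$. By Lemma \ref{lem:sup} and the inequalities of Jensen and Markov, $\int_0^1G\,d\tau\ge\Gamma(1+\eps'/2)T/4$ except with probability $e^{-q\eps'T/8}$. Lemma \ref{lem:LZ} gives
\begin{equation}\label{eq:near}
\Pr\big(F(y)\ge F(z)\big)\le e^{-\Gamma(1+\eps'/2)T/4}+e^{-q\eps'T/8}.
\end{equation}
Since $\Gamma\ge2\omega/n$, this proves \eqref{eq:goal} for these partitions.

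Suppose that $\cos\varphi<c_\rho$. Let $F_c(Z)=\sum_jg(c\vt_j+Z_j)$, which is stochastically increasing in $c\in[0,1]$. Let $Z,Z'$ be standard Gaussian vectors with cross-covariance $c_\rho I$. The proof of \eqref{eq:near} does not require the angle to come from a partition, so
\[
\Pr\big(F_{c_\rho}(Z')\ge F_1(Z)\big)\le\pi_0
\]
for a negligible $\pi_0>0$. The reverse hypercontractive inequality of \cite{Bo} gives, for all Borel sets $E$ and $E'$,
\[
\Pr(Z\in E,\,Z'\in E')\ge\big(\Pr(Z\in E)\Pr(Z'\in E')\big)^{1/(1-c_\rho)} .
\]
Put $\pi_1=\pi_0^{(1-c_\rho)/2}$ and choose $u$ with $\Pr(F_1<u)\le\pi_1\le\Pr(F_1\le u)$. Taking $E=\{F_1\le u\}$ and $E'=\{F_{c_\rho}\ge u\}$ yields $\Pr(F_{c_\rho}\ge u)\le\pi_1$. Hence
\[
\Pr\big(F(y)\ge F(z)\big)\le\Pr(F_1<u)+\Pr(F_{\cos\varphi}\ge u)\le2\pi_1 ,
\]
which is negligible. This proves part 2 of Theorem \ref{th:ht} and Theorem \ref{th:smooth}.\qed

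\section{Proof of Theorem \ref{th:threshold}, part 2}

We compare partitions by pairwise tests, an idea that goes back to Le Cam and \cite{Bi}. Fix a small $\rho>0$ and put $a=\lfloor n/K-2\rho n\rfloor$. For disjoint sets $A,A'$ of $a$ observations each, with means $\bar x_A$ and $\bar x_{A'}$, let $w(A,A')$ be the unit vector in the direction of
\[
\eta\big(\sqrt{a/2}\,(\bar x_A-\bar x_{A'})\big),
\]
or zero if this vector vanishes. Here $\eta$ is as in Lemma \ref{lem:sup}.

Suppose that $A$ and $A'$ lie in different true clusters $k$ and $l$. For small $\rho$, Lemma \ref{lem:sup} applies to $\theta=\sqrt{a/2}\,(\mu_{k,\cdot}-\mu_{l,\cdot})$. If $W(\theta)>0$, maximizing its definition over $\gamma$ shows that $\ip\theta w\ge2\sqrt{W(\theta)}$. So, except with negligible probability,
\begin{equation}\label{eq:margin}
\ip{w(A,A')}{\mu_{k,\cdot}-\mu_{l,\cdot}}\ge\sqrt{8(1+\eps'/2)\log n}.
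\end{equation}

Consider all partitions whose cell sizes satisfy condition a). For two different such partitions we define when $y$ \emph{refutes} $y'$. Subsets of a prescribed size are always chosen by taking the smallest indices.

\emph{Close pairs.} If $\dist(y,y')\le\rho n$, the cells of $y$ and $y'$ match in a unique way. Let $I$ be the set on which the matched labels differ. Let $A_k$ consist of $a$ points with label $k$ in both partitions, and put $w_{kl}=w(A_k,A_l)$ and $c_{kl}=(\bar x_{A_k}+\bar x_{A_l})/2$. We say that $y$ refutes $y'$ if
\[
\sum_{i\in I}\ip{w_{y_iy_i'}}{x_i-c_{y_iy_i'}}>0 .
\]
The sum changes sign when $y$ and $y'$ are exchanged.

Let $y=z$. The noise in $c_{kl}$ is $\mathcal N(0,I_p/(2a))$ and independent of $w_{kl}$. For any fixed $\delta>0$, its inner product with $w_{kl}$ is at most $\delta\sqrt{\log n}$ in absolute value, except with negligible probability. Condition on the observations in the sets $A_k$, and assume these bounds and \eqref{eq:margin}. For small $\delta$, the summands are independent Gaussians with variance one and mean at least $\sqrt{2(1+\eps'/4)\log n}$. So $z$ refutes $y'$, and is not refuted by it, except with probability $n^{-(1+\eps'/4)|I|}$ plus a negligible term. The sum of these bounds over $y'$ is $o(1)$.

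\emph{Distant pairs.} Let $\dist(y,y')>\rho n$. Lemma \ref{lem:count}, with $y$ in the role of $z$, gives $\omega>\rho n/2$ for small $\rho$. Some cell of $y'$ therefore meets two cells of $y$ in at least $b=\lfloor\rho n/K^3\rfloor$ points each. Fix such a choice, and take sets $I$ and $I'$ of $b$ points from the two intersections. Take $A$ and $A'$ of size $a$ from the corresponding cells of $y$, avoiding $I\cup I'$. We say that $y$ refutes $y'$ if
\[
\ip{w(A,A')}{\bar x_I-\bar x_{I'}}\ge\sqrt{\log n}.
\]
Given $w(A,A')$, the left side is Gaussian with variance at most $2/b$. If $y'=z$, its mean is zero. If $y=z$ and \eqref{eq:margin} holds, its mean is at least $\sqrt{8\log n}$. Both error probabilities are negligible.

With probability tending to one, $z$ is thus the only partition that is not refuted. The estimator returns such a partition.\qed

\section{Proof of Theorem \ref{th:threshold}, part 1}

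\subsection{The prior}

Let $\eps_1=\eps/3$ and $x=(1-\eps_1)x_*$. Give $K-2$ of the clusters $\lfloor n/K\rfloor$ fixed points each and fixed, widely separated centers on the first coordinate axis. They carry no information about the remaining $m\sim2n/K$ points. Those points receive independent uniform labels $z_i=\pm1$ and centers $z_i\theta$.

Put $\theta_1=a$, where $a^2=2(1-\eps_1)\log n$ in (R1)--(R3) and $a=0$ in (R4). Among the other coordinates choose $s-1$ disjoint blocks of size $B=\lfloor p/s\rfloor$. Independently in each block, one uniformly chosen entry of $\theta$ equals $\pm\beta\sqrt x$ with a uniform sign, where $\beta=(m-1)^{-1/2}$. All other entries vanish.

By \eqref{eq:A}, $B\to\infty$ and $\beta^2x\to0$. In (R4) we have $sx_*\asymp\sqrt{Tp}\gg T$. So in all regimes
\begin{equation}\label{eq:sep}
4\|\theta\|^2=(1-\eps_1+o(1))\Delta_*^2 .
\end{equation}

\subsection{One unknown label}

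Let $e_n$ be the Bayes error for $z_1$ when the other labels are known. We show that $me_n\to\infty$.

In one block, sufficient statistics are $U=\vt+Z$ and $V=z_1\beta\vt+Z'$. Here $Z,Z'$ are independent standard Gaussian vectors, and $\vt$ is $\sqrt x$ times a uniformly chosen signed coordinate vector of $\R^B$. Let $P_\pm$ be the law of all the blocks when $z_1=\pm1$. Let $Q$ be the law in which each $V$ is replaced by $Z'$. Combining the blocks with the first variable gives
\begin{equation}\label{eq:en}
e_n\ge\Pr\big(\mathcal N(0,1)>a\big)\int\min(dP_+,dP_-).
\end{equation}
On one block, the density of $P_\pm$ with respect to $Q$ is
\[
1+u=\int e^{\pm\beta\ip\vt V-\beta^2x/2}\,d\Pr(\vt\mid U).
\]
Let $\hat\vt=\E[\vt\mid U]$, and let $\vt',\vt''$ be conditionally independent draws from this posterior. Define
\[
h=\E\|\hat\vt\|^2,\qquad f=\Pr(\vt'=\pm\vt''),\qquad\Omega=h+\beta^2x^2f .
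\]
Then $\E_Qu=0$ and $\E_Qu^2=\E e^{\beta^2\ip{\vt'}{\vt''}}-1\le\beta^2\Omega$.

Put $\ell=\log(1+u)$ and fix $\delta\in(0,1/4)$. If $u\ge-\delta$, then
\[
-\ell\le-u+\frac{u^2}{2(1-\delta)^2},\qquad\ell^2\le2u^2 .
\]
If $u<-\delta$, we use Jensen's inequality $\ell\ge w-\beta^2x/2$, where $w=\pm\beta\ip{\hat\vt}V$. It gives $\delta\le|\ell|\le2|w|$, so $|\ell|$ and $\ell^2$ are at most $C_\delta w^4$. Moreover $\E_Qw^4\le3\beta^4xh=o(\beta^2\Omega)$. As $\delta$ is arbitrary,
\[
\E_Q(-\ell)\le(\tfrac12+o(1))\beta^2\Omega,\qquad\E_Q\ell^2\le3\beta^2\Omega .
\]
The blocks are independent and $\beta^2T/2\sim\log n$. If $s\Omega=O(T)$, Chebyshev's inequality for the two log-likelihood ratios therefore yields
\begin{equation}\label{eq:overlap}
\int\min(dP_+,dP_-)\ge n^{-s\Omega/T-o(1)} .
\end{equation}

It remains to bound $\Omega$. Let $L_j=e^{-x/2}\cosh(\sqrt x\,U_j)$, and let $\E_0$ refer to $U\sim\mathcal N(0,I_B)$. Bayes' formula gives
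\[
f=\E_0\frac{L_1^2}{\sum_jL_j},\qquad h=x\,\E_0\frac{L_1^2\tanh^2(\sqrt x\,U_1)}{\sum_jL_j}.
\]

\emph{Regime (R4).} The $L_j$ have mean one and bounded variance, and are bounded away from zero. Hence $\E_0[1/\sum_{j\ge2}L_j]\sim1/B$. The two numerators have means $\cosh x$ and $\sinh x$. It follows that
\[
s\Omega\le(1+o(1))\frac{s^2}p\,x\sinh x\le(1+o(1))(1-\eps_1)^2T .
\]

\emph{Regimes (R1)--(R3).} We show that $s\Omega=o(T)$. Here $x\to\infty$, $\Omega\le2xf$, and
\[
\log B\ge\Lambda-\sigma-o(1)\ge\sigma-o(1),\qquad x\le2(1-\eps_1+o(1))\log B .
\]
The number of $j\ge2$ with $U_j\ge\sqrt x$ is binomial, with mean of order $Be^{-x/2}/\sqrt x$. This mean is at least $B^{\eps_1/2}$. Each such $j$ has $L_j\ge e^{x/2}/2$. So $\sum_{j\ge2}L_j\ge B':=B/(C\sqrt x)$, except with probability $\exp(-B^{\eps_1/2}/8)$.

For $\nu\in[0,1]$ we have $L_1+B'\ge L_1^{1-\nu}(B')^\nu$ and $\E_0L_1^{1+\nu}\le e^{\nu(1+\nu)x/2}$. On the exceptional event we use $L_1^2/\sum_jL_j\le L_1$, and $L_1$ is independent of that event. Altogether,
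\[
\frac{s\Omega}T\le Cx^{3/2}\exp\Big\{\sigma+\frac{\nu(1+\nu)}2x-\nu(\Lambda-\sigma)\Big\}+o(1).
\]
We choose $\nu$ as follows.
\begin{itemize}
\item In (R1), $\nu=\eps_1$ makes the exponent $-(\eps_1^3+o(1))\Lambda$.
\item In (R2), take $\nu=\sqrt{2\sigma/x_*}$, which is at most one and bounded away from zero. The exponent vanishes at $x=x_*$, so at $x=(1-\eps_1)x_*$ it equals $-\eps_1\nu(1+\nu)x_*/2$.
\item In (R3), $\nu=1$ makes the exponent $-(\eps_1+o(1))x_*$.
\end{itemize}
Thus $s\Omega=o(T)$ in these regimes.

In all four regimes, \eqref{eq:en} and \eqref{eq:overlap} now give $e_n\ge n^{-1+\eps_1-o(1)}$, so $me_n\to\infty$.

\subsection{From one label to the whole partition}

Let $M=z\theta^\top$ and, for $0<v\le1$, observe $X=\sqrt v\,M+\xi$. Put $J=-\log\Pr(z\mid X)$ and $H(v)=\E J$, the conditional entropy of the labels. By the chain rule, and since conditioning reduces entropy,
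\[
H(1)\ge\sum_{i}H\big(z_i\mid X,(z_{i'})_{i'\ne i}\big)\ge me_n\to\infty .
\]
\cite{GSV} show that the derivative in $v$ of the mutual information $I(M;X)$ is $\frac12\E\|M-\E[M\mid X]\|^2$. We apply this with and without conditioning on $z$. Since $I(z;X)=I(M;X)-I(M;X\mid z)$, we obtain
\[
-2H'(v)=\E\big\|\E[M\mid X,z]-\E[M\mid X]\big\|^2 .
\]

The gradient of $J$ with respect to $\xi$ is $\sqrt v\,(\E[M\mid X]-\E[M\mid X,z])$. Sign changes of rows and signed permutations within blocks preserve the model and act transitively on the pairs $(z,\theta)$. The conditional law of $J$ given $(z,\theta)$ is therefore the same for all pairs. The Gaussian Poincar\'e inequality then gives $\Var J\le-2H'(v)$. Hence
\[
\int_{1-\eps_1}^1\frac{\Var J}{H(v)^2}\,dv\le\frac2{H(1)}\to0 .
\]
So there are $v_n\in[1-\eps_1,1]$ for which $\Var J=o(H(v_n)^2)$. As $H(v_n)\ge H(1)$, at these values $J\to\infty$ in probability. For every estimator $\hat z$ and every fixed $c$,
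\[
\Pr(\hat z=z)\le\Pr(J\le c)+e^{-c},
\]
so the best success probability tends to zero. Recovering the partition determines $z$ up to a sign, which changes this probability by at most a factor two.

By \eqref{eq:sep}, the centers $\pm\sqrt{v_n}\,\theta$ have squared distance at least $(1-\eps)\Delta_*^2$. At most $s$ columns are non-constant, and condition a) holds with probability tending to one. The prior is thus asymptotically supported on $\Theta(s,\Delta)$, and $\mathcal S_n(\Delta)\to0$.\qed

\section{Proof of Proposition \ref{prop:sel}}

Let $t_0^2=2\log p$. Each informative variable has
\[
\vt_j^2\le\frac{n\Delta^2}{4s}\le2(1-\eps)\big(\sqrt\alpha-\sqrt{\varsigma-1}\big)^2\log n .
\]
So $|\vt_j|<t_0$ and $(t_0-|\vt_j|)^2/2\ge(\varsigma-1+c)\log n$ for some fixed $c>0$. Since $n\lambda\ge t_0^2$,
\[
\E F(z)\le Ct_0^2\big(sn^{-(\varsigma-1+c)}+pe^{-t_0^2/2}\big)=o(n).
\]
Now split the observations by the sign of the noise in one uninformative variable $j$. This partition $y$ has $B_j(y)/n\to2/\pi$ in probability. As $\lambda\le1/2<2/\pi$, we get $F(y)\ge c'n>F(z)$ with probability tending to one.\qed

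\end{document}
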